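# A Model-Independent Coarse Space for Schur Complement Preconditioning in Linear Time-Invariant State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In wavelet discretizations of state estimation problems, small eigenvalues can be lifted by passing to the Schur complement with respect to a few basis functions. We ask whether these functions can be chosen before the model is known. For linear time-invariant models with $n$ states, a uniform mesh and a positive definite system matrix, the answer is yes. One eliminates, for every state, the first and the last $K$ wavelets of each level. If $K\ge c(n+r^2)m$, then each of the $r$ smallest eigenvalues of the scaled Schur complement is at least one third of what any choice of $m$ wavelets per state and level achieves. The constant $c$ depends only on the wavelet basis, not on stiffness, observability, regularization or mesh size. We deduce a comparison of condition numbers in which the competitor may use any diagonal preconditioner. For $n=r=1$ and large $m$, no model-independent set with this property is smaller by more than a constant factor. For bounded $m$, the linear growth of $K$ in $n$ cannot be avoided in general.

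**Key words:** Schur complement, preconditioning, coarse space, state estimation, wavelets, exponential sums.

**MSC:** 65F08, 65T60, 15A12, 41A17, 93B07

## 1 Introduction

A coarse space for deflation is usually fitted to the matrix at hand. One approximates the eigenvectors of the smallest eigenvalues and looks for a small subspace that nearly contains them. When the matrix changes, the search has to be repeated.

In this paper we ask whether, in dynamic state estimation, the search can be omitted. *Is there one coarse set of basis functions, fixed in advance, that is nearly as good for every model as the best set of comparable size chosen for that model?*

The question arises from the work of Blank [2], which builds on the multiscale approach of [1]. There the estimation problem is discretized by wavelets, a coarse index set $\Lambda_0$ is eliminated, and the pcg-method is applied to the scaled Schur complement. In the experiments of [2], a few wavelets at the beginning of the time interval were more efficient than sets computed from eigenvectors. A scalar model gives a heuristic explanation, and a general guideline for $\Lambda_0$ is left open.

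The theory of deflation [6, 7, 12] measures the quality of a given subspace, and selection algorithms such as [9] inspect the matrix. The special role of the boundary is familiar from local mode analysis of multigrid methods [4], from graded meshes for singular perturbations [10], and from the turnpike property [13]. Those results rely on ellipticity, on the structure of the layers, or on constants that depend on the model. We are not aware of a comparison between one fixed set and all competing sets that is uniform in the model.

We prove such a comparison for linear time-invariant models on a uniform mesh. The fixed set is a strip of wavelets along both ends of the interval. The idea is to split a state function into a periodic part and a solution of the homogeneous Euler–Lagrange equations. The critical periodic functions are spread evenly over the interval, so a few indices cannot capture them. The wavelet coefficients of the second part behave on each level like an exponential sum with $2n$ terms. We show that, whatever the exponents are, the two parts together cannot concentrate on a few indices far from the ends. Two tools are taken from the theory of exponential sums: an averaging argument of Borwein and Erdélyi [3], and a polynomial of Halász (see [8, 14]).

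The paper is organized as follows. Section 2 introduces the problem and its discretization. Section 3 proves the inequality for sequences, the main theorem, and its consequence for condition numbers. In section 4 we compute the attainable gain for a class of stiff models and show in which sense the strip cannot be reduced. Section 5 contains the conclusions.

## 2 Problem Formulation and Discretization

### 2.1 The Estimation Problem

Let $A\in\mathbb R^{n\times n}$, $C\in\mathbb R^{n_y\times n}$ and $\varepsilon>0$. Given measurements $y^{\rm obs}$ and controls $u$, the states $x\in H^1(0,1)^n$ minimize

$$\|Cx-y^{\rm obs}\|^2+\varepsilon\|\dot x-Ax-u\|^2. \tag{1}$$

Here $\|\cdot\|$ is the $L_2$-norm, and the initial value is free. This is the problem treated in [2], with a model error in every equation. We call $(A,C,\varepsilon)$ the *model*.

### 2.2 Wavelets

Let $V_j$ be the space of continuous, piecewise linear functions on $[0,1]$ with mesh size $2^{-j}$. We use a basis of $V_{j_0}$ together with wavelets $\psi_{j,k}\in V_{j+1}$, where $j\ge j_0$ and $1\le k\le 2^j$. The functions with $j<J$ form a basis of $V_J$. The coefficients of a function $v$ are $v_{j,k}=\langle v,\tilde\psi_{j,k}\rangle$. By biorthogonality, the dual wavelets annihilate linear functions. We assume the following.

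**(W1)** There is an integer $\beta\ge 2^{j_0}$ such that $\psi_{j,k}$ and $\tilde\psi_{j,k}$ are supported in $2^{-j}[k-\beta,k+\beta]$. For $\beta<k\le 2^j-\beta$ they equal $2^{j/2}\psi(2^j\cdot-k)$ and $2^{j/2}\tilde\psi(2^j\cdot-k)$. Here $\psi\in C(\mathbb R)$ and $\tilde\psi\in L_2(\mathbb R)$ are supported in $[-\beta,\beta]$.

**(W2)** We have $\|v\|^2\asymp\sum|v_{j,k}|^2$ and $\|v\|_{H^1}^2\asymp\sum 4^j|v_{j,k}|^2$, where the sums include the basis of $V_{j_0}$.

These are standard properties of biorthogonal spline wavelets on the interval [5]. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ always depend on the wavelet basis only. The main theorem uses only (W1).

The indices with $\beta<k\le 2^j-\beta$ are called *interior*. All others, including those of $V_{j_0}$, are *boundary indices*.

### 2.3 Discretization and Schur Complements

Fix a scale $J$ and put $h=2^{-J}$. Let $P$ be the $L_2$-projection onto the piecewise constants with mesh size $h$. On the complete scale $J$, the matrix $X$ of [2, (14)] represents the form

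$$a(x)=\varepsilon\|P(\dot x-Ax)\|^2+\|Cx\|^2,\qquad x\in V_J^n, \tag{2}$$

in the wavelet basis. Its indices are $\lambda=(i,j,k)$, where $i$ denotes the state. As in [2], **we assume throughout that $X$ is positive definite.** We extend $a$ to complex functions as a Hermitian form. Note that $a(x)$ is a sum over the mesh cells of one and the same form in the two nodal vectors of the cell.

Let $\omega_\lambda>0$ be weights that on interior indices depend only on $i$ and $j$. We write $\omega_{i,j}$ for these values. Examples are $\omega_\lambda=1$, $\omega_\lambda=4^j$, and the *Jacobi weights* $\omega_\lambda=X_{\lambda\lambda}$. Put $N=\operatorname{diag}(\omega_\lambda^{-1/2})$.

For an index set $\Lambda_0$, let $\mathcal S(\Lambda_0)$ be the Schur complement that remains after eliminating $\Lambda_0$ from $NXN$. Its eigenvalues are

$$\zeta_1(\Lambda_0)\le\zeta_2(\Lambda_0)\le\cdots,$$

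where $\zeta_\nu=\infty$ if $\nu$ exceeds the dimension. The inverse of $\mathcal S(\Lambda_0)$ is the principal submatrix of $(NXN)^{-1}$ on the complement of $\Lambda_0$. Hence the minimax principle gives

$$\frac1{\zeta_\nu(\Lambda_0)}=\max_{\dim U=\nu}\ \min_{0\ne x\in U}\frac{q_{\Lambda_0}(x)}{a(x)},\qquad q_{\Lambda_0}(x):=\sum_{\lambda\notin\Lambda_0}\omega_\lambda|x_\lambda|^2. \tag{3}$$

In particular, $\zeta_\nu$ does not decrease when $\Lambda_0$ is enlarged.

For an integer $K\ge\beta$, the *boundary strip* $\Gamma_K$ consists, for every state, of the indices of $V_{j_0}$ and of all $(j,k)$ with

$$k\le K\quad\text{or}\quad k>2^j-K. \tag{4}$$

It does not depend on the model and has $\lesssim nK\log(2+2^J/K)$ elements. The set $\Gamma_\beta$ is the set of boundary indices.

## 3 The Boundary Strip as a Coarse Space

### 3.1 Sequences That Cannot Concentrate

Let $f$ be a complex sequence on a finite interval of integers. We say that $f$ has *order at most $d$* if, for every $w$, its windows $(f(k+1),\dots,f(k+w))$ span a subspace of $\mathbb C^w$ of dimension at most $d$.

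This property is preserved by restriction and reflection. It is also inherited by a fixed linear combination of shifts of $f$, on the interval where that combination is defined. Indeed, the windows of the combination are images of longer windows of $f$ under one linear map.

**Proposition 3.1** *Let $g$ have order at most $d$ on $\{1,\dots,M\}$, and let $D>0$. Let $E$ be a set of integers in $[1,2M/3]$ with $\#(E\cap[1,t])\le t/D$ for all $t\ge0$. Then*

$$\sum_{k\in E}|g(k)|^2\le\frac{6d}{D}\sum_{k=1}^M|g(k)|^2. \tag{5}$$

**Proof:** The first step is the averaging argument of [3]. Let $k\in E$ and $w=\lceil k/2\rceil$. The orthogonal projector onto the span of the windows of length $w$ has trace at most $d$. So one of its diagonal entries, say the $s$th, is at most $d/w$. Every window $v$ therefore satisfies $|v_s|^2\le(d/w)|v|^2$.

We apply this to the window in which $k$ has position $s$. Its indices $k'$ satisfy $k/2<k'<3k/2\le M$, so this window exists. Since $d/w\le 2d/k\le 3d/k'$, we obtain

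$$|g(k)|^2\le\sum_{k/2<k'<3k/2}\frac{3d}{k'}\,|g(k')|^2.$$

A given $k'$ occurs only for $k<2k'$, hence for at most $2k'/D$ elements of $E$. Summation gives (5). q.e.d.

The next result removes the density condition on $E$ and admits quasi-periodic terms. It is an inequality of Remez type. Unlike the Turán–Nazarov inequality [11], it has an absolute constant, at the price of omitting the ends of the interval.

We use the following result of Halász, for which see [14] and the sharp form in [8]. For every integer $\ell\ge1$ there is a polynomial $H$ of degree at most $\ell$ with

$$H(0)=1,\qquad H(1)=0,\qquad \max_{|z|=1}|H(z)|\le e^{2/\ell}. \tag{6}$$

**Proposition 3.2** *Let $d,m,p,r\ge1$ be integers and let $M\ge 320dm+1024r^2mp$. Suppose that $f=f_0+f_1+\dots+f_r$ on $\{1,\dots,M\}$, where $f_0$ has order at most $d$ and*

$$f_\nu(k+p)=z_\nu f_\nu(k),\qquad |z_\nu|=1,\qquad \nu=1,\dots,r.$$

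*Then every set $E$ of at most $m$ indices satisfies*

$$\sum_{160dm<k\le M-160dm}|f(k)|^2\le\frac32\sum_{k\notin E}|f(k)|^2. \tag{7}$$

**Proof:** Put $D=160d$ and $\ell=128rm$.

First we trim the interval, as in the rising sun lemma. Let $t_0$ maximize $\#(E\cap[1,t])-t/D$ over the integers $t\ge0$. Comparison with $t=0$ gives $t_0\le Dm$, and maximality gives

$$\#(E\cap(t_0,t_0+t])\le t/D\qquad\text{for all }t\ge0.$$

Discard the first $t_0$ indices, and proceed symmetrically at the right end. The remaining interval contains the range of summation on the left of (7). Renumber it as $\{1,\dots,M_0\}$ and restrict $E$ to it. We have $M_0\ge M-2Dm\ge 8r\ell p$.

Let $F^2=\sum_{k=1}^{M_0}|f(k)|^2$. It suffices to show that $\sum_{k\in E}|f(k)|^2\le F^2/3$. The hypotheses are invariant under reflection. So it is enough to prove the bound $F^2/6$ for $E^-=E\cap[1,(M_0+1)/2]$.

With $H$ from (6), define

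$$\Pi(z)=\prod_{\nu=1}^rH(z/z_\nu)=1+\sum_{l=1}^{r\ell}\pi_lz^l .$$

On the unit circle, $|\Pi|^2\le e^{1/(32m)}\le1+1/(30m)$. Parseval's identity therefore gives $\sum_{l\ge1}|\pi_l|^2\le1/(30m)$. Now put

$$g(k)=f(k)+\sum_{l=1}^{r\ell}\pi_lf(k+lp),\qquad 1\le k\le M_1:=M_0-r\ell p.$$

Since $\Pi(z_\nu)=0$, the terms $f_1,\dots,f_r$ drop out. Hence $g$ has order at most $d$.

The sequence $g$ is the restriction of a convolution, with symbol $\Pi(z^p)$, of the trimmed sequence $f$ extended by zero. This and the Cauchy–Schwarz inequality give

$$\sum_{k=1}^{M_1}|g(k)|^2\le\frac{31}{30}F^2,\qquad |f(k)-g(k)|^2\le\frac{F^2}{30m}.$$

As $M_1\ge7M_0/8$ and $M_0\ge6$, we have $E^-\subset[1,2M_1/3]$. Thus Proposition 3.1 applies to $g$ and $E^-$, and

$$\Big(\sum_{k\in E^-}|f(k)|^2\Big)^{1/2}\le\Big(\sqrt{\tfrac1{30}}+\sqrt{\tfrac6{160}\cdot\tfrac{31}{30}}\Big)F\le0.4\,F.$$

Since $0.16<1/6$, the assertion follows. q.e.d.

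### 3.2 Comparison with an Arbitrary Coarse Set

We can now prove the main result. The competing set may depend on the model and may differ from state to state.

**Theorem 3.1** *Assume (W1). Let $m,r\ge1$ be integers and let*

$$K\ge 2^{10}(n+r^2)\,m+6r\beta. \tag{8}$$

*Consider any model and any scale $J$ for which $X$ is positive definite, and any weights as in section 2.3. If $\Lambda_0$ has at most $m$ interior indices for each state and each level, then*

$$\zeta_\nu(\Gamma_K)\ \ge\ \tfrac13\,\zeta_\nu(\Lambda_0),\qquad \nu=1,\dots,r. \tag{9}$$

**Proof:** Write $\Gamma=\Gamma_K$ and choose $L$ with $K<2^L\le2K$. All levels $j\le L$ belong to $\Gamma$. We may assume $J>L+1$, since otherwise $\Gamma$ contains every index.

*Step 1: the splitting.* Let

$$\mathcal P=\{x\in V_J^n:\ x(0)=x(1)\},$$

and let $\mathcal H$ be its $a$-orthogonal complement. Extend $x\in\mathcal P$ periodically and define

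$$\hat x_{i,j,k}=\int_{\mathbb R}x_i(t)\,2^{j/2}\tilde\psi(2^jt-k)\,dt,\qquad \hat q(x)=\sum_{i=1}^n\sum_{L<j<J}\omega_{i,j}\sum_{k=1}^{2^j}|\hat x_{i,j,k}|^2.$$

For interior indices $\hat x_{i,j,k}=x_{i,j,k}$. Hence $q_\Gamma\le\hat q$ on $\mathcal P$.

The translation $Tx=x(\cdot+2^{-L})$ permutes the mesh cells, so it is unitary on $(\mathcal P,a)$. On level $j$ it shifts the sequence $\hat x_{i,j,\cdot}$ cyclically by $p=2^{j-L}$, so it preserves $\hat q$. Consequently $\mathcal P$ has an $a$-orthonormal basis $b_1,b_2,\dots$ of eigenvectors of $T$ that diagonalizes $\hat q$. We order it so that the values $\mu_\nu=\hat q(b_\nu)$ are nonincreasing, and we put $\mathcal B=\operatorname{span}\{b_1,\dots,b_r\}$.

*Step 2: the periodic part.* Let $x\in\mathcal B$, and fix $i$ and $j>L$. The cyclic sequence $\hat x_{i,j,\cdot}$ is a sum of at most $r$ mutually orthogonal eigenvectors of the shift by $p$. Each of them has constant modulus on the orbits of this shift, and every orbit has $2^L$ points. Therefore

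$$|\hat x_{i,j,k}|^2\le r\,2^{-L}\sum_{k'=1}^{2^j}|\hat x_{i,j,k'}|^2\qquad\text{for every }k.$$

At most $m+2\beta$ values of $k$ give a boundary index or an index in $\Lambda_0$. By (8) we have $r(m+2\beta)2^{-L}\le1/3$. Thus $\hat q\le\frac32q_{\Lambda_0}$ on $\mathcal B$. Taking $U=\mathcal B$ in (3) yields

$$\mu_r\le\frac{3}{2\,\zeta_r(\Lambda_0)}. \tag{10}$$

*Step 3: the homogeneous solutions.* A function $x\in\mathcal H$ is $a$-orthogonal to the hat functions at all interior nodes. Its nodal vectors $\xi_l=x(lh)$ therefore satisfy

$$G_-\xi_{l-1}+G_0\xi_l+G_+\xi_{l+1}=0,\qquad 0<l<2^J, \tag{11}$$

with matrices that do not depend on $l$.

On any subinterval of the mesh, the solutions of (11) form a space of dimension at most $2n$. Indeed, a solution that vanishes at both ends extends by zero to a function $y$ with $a(y)=0$, and so it is zero.

Fix $i$ and $j$. By (W1), a window of $w$ consecutive interior coefficients $x_{i,j,k}$ is a linear function of the nodal vectors on a subinterval. Neither this function nor the length of the subinterval depends on the position of the window. Hence the sequence of interior coefficients has order at most $2n$.

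*Step 4: both parts together.* Let $x\in\mathcal U:=\mathcal H\oplus\mathcal B$, and fix $i$ and $j>L$. By Steps 1 and 3, the interior coefficients of $x$ have the form required in Proposition 3.2, with

$$d=2n,\qquad p=2^{j-L},\qquad M=2^j-2\beta.$$

The length condition holds because $M\ge(K-2\beta)p\ge2^{10}(n+r^2)mp$. Moreover $K\ge\beta+160dm$, so the left side of (7) includes all indices outside $\Gamma$. Let $E$ consist of the interior indices of $\Lambda_0$ for this state and level. Multiplying (7) by $\omega_{i,j}$ and summing gives

$$q_\Gamma(x)\le\tfrac32\,q_{\Lambda_0}(x)\qquad\text{for all }x\in\mathcal U. \tag{12}$$

*Step 5: the eigenvalues.* Equip $V_J^n$ with the inner product $a$, and define $Rx=(\omega_\lambda^{1/2}x_\lambda)_{\lambda\notin\Gamma}$. By (3), the $\nu$th largest eigenvalue of $RR^*$ is $1/\zeta_\nu(\Gamma)$, where lists of eigenvalues are continued by zeros. Let $R_1$ and $R_2$ be the restrictions of $R$ to $\mathcal U$ and to $\mathcal U^\perp=\operatorname{span}\{b_{r+1},b_{r+2},\dots\}$. Then

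$$RR^*=R_1R_1^*+R_2R_2^*.$$

By (12) and (3), the $\nu$th largest eigenvalue of $R_1R_1^*$ is at most $3/(2\zeta_\nu(\Lambda_0))$. Since $q_\Gamma\le\hat q$ on $\mathcal P$, we have $\|R_2\|^2\le\mu_r$. For $\nu\le r$, Weyl's inequality and (10) now give

$$\frac1{\zeta_\nu(\Gamma)}\le\frac3{2\zeta_\nu(\Lambda_0)}+\frac3{2\zeta_r(\Lambda_0)}\le\frac3{\zeta_\nu(\Lambda_0)}.$$

q.e.d.

The proof uses only that $a$ is positive definite and has the same element matrix on every cell. In particular, $A$ may be unstable, oscillatory or far from normal.

### 3.3 Diagonal Preconditioning of the Schur Complement

In [2] the Schur complement is rescaled by an approximation of its own diagonal. We now allow the competitor any diagonal rescaling.

For a positive definite matrix, let $\kappa_\nu$ be the quotient of the largest and the $\nu$th smallest eigenvalue, with $\kappa_\nu=0$ if $\nu$ exceeds the dimension. Thus $\kappa_1$ is the condition number. We use the Jacobi weights, and we let $\theta$ be the largest eigenvalue of the principal submatrix of $NXN$ on the interior indices.

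**Corollary 3.1** *Assume (W1). Let $\#\Lambda_0\le m$ with $m\ge1$, and let*

$$K\ge2^{10}(n+r^2)(1+2\theta)m+6r\beta.$$

*Then every positive diagonal matrix $B$ satisfies*

$$\kappa_\nu\big(\mathcal S(\Gamma_K)\big)\le6\theta\,\kappa_\nu\big(B\mathcal S(\Lambda_0)B\big),\qquad\nu=1,\dots,r. \tag{13}$$

*If (W2) holds as well, then $\theta\lesssim n$ for all models and scales.*

**Proof:** We have $\mathcal S(\Lambda_0)=Y-Z$, where $Y$ is a principal submatrix of $NXN$, $0\le Z\le Y$, and $\operatorname{rank}Z\le m$. The interior part of $Z$ thus has trace at most $\theta m$. Since $Y$ has unit diagonal, at most $2\theta m$ interior diagonal entries of $\mathcal S(\Lambda_0)$ are smaller than $1/2$. Add these indices and all boundary indices to $\Lambda_0$, and call the result $\Lambda_1$. It has at most $(1+2\theta)m$ interior indices.

Normalize $B$ so that $B\mathcal S(\Lambda_0)B$ has largest eigenvalue 1. Then the restriction $B_1$ of $B$ to the complement of $\Lambda_1$ satisfies $B_1^2\le2I$. The matrix $B_1^{-1}\mathcal S(\Lambda_1)^{-1}B_1^{-1}$ is a principal submatrix of $(B\mathcal S(\Lambda_0)B)^{-1}$. The minimax principle and Theorem 3.1 give

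$$\kappa_\nu\big(B\mathcal S(\Lambda_0)B\big)\ge\frac1{2\zeta_\nu(\Lambda_1)}\ge\frac1{6\zeta_\nu(\Gamma_K)}.$$

All indices outside $\Gamma_K$ are interior, so $\mathcal S(\Gamma_K)\le\theta I$. This proves (13).

To bound $\theta$, let $v$ be a real combination of interior wavelets. Then $\langle\dot v,Pv\rangle=\langle\dot v,v\rangle=0$, and hence

$$a(ve_i)=\varepsilon\|\dot v\|^2+\varepsilon|Ae_i|^2\|Pv\|^2+|Ce_i|^2\|v\|^2. \tag{14}$$

The mean of $\psi$ over the first half-integer cell of its support is nonzero, so $\|P\psi_{j,k}\|\asymp1$. Therefore

$$\omega_{i,j}\asymp\varepsilon4^j+\varepsilon|Ae_i|^2+|Ce_i|^2. \tag{15}$$

By (14), (15) and (W2), we have $a(ve_i)\lesssim\sum\omega_{i,j}|v_{j,k}|^2$. Together with $a(x)\le n\sum_ia(x_ie_i)$, this gives $\theta\lesssim n$. q.e.d.

## 4 The Attainable Gain and the Size of the Coarse Set

In this section we assume (W1) and (W2) and use the Jacobi weights. Since $NXN$ does not change when $a$ is multiplied by a constant, we normalize $\varepsilon=1$.

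### 4.1 Approximation of a Stiff Mode

For $4\le\sigma\le2^J$, let $\phi_\sigma\in V_J$ have the nodal values

$$\phi_\sigma(lh)=\rho^l,\qquad \rho=\frac{1-\sigma h/2}{1+\sigma h/2}.$$

Then $P(\dot\phi_\sigma+\sigma\phi_\sigma)=0$, and $\phi_\sigma$ interpolates $e^{-\tilde\sigma t}$ for some $\tilde\sigma\in[\sigma,1.1\sigma]$. For a set $\Lambda_0\supseteq\Gamma_\beta$ of indices of one state, define

$$e_\sigma(\Lambda_0)^2=\sigma^{-1}\sum_{(j,k)\notin\Lambda_0}(4^j+\sigma^2)\,|(\phi_\sigma)_{j,k}|^2.$$

The *knots* of $\Lambda_0$ are the points at which one of its basis functions changes slope.

**Proposition 4.1** *Let $m,p\ge1$ be integers.*

*(i) There is a set $\Lambda_{\sigma,m}$ with $\Gamma_\beta\subseteq\Lambda_{\sigma,m}\subseteq\Gamma_{m+\beta}$ and at most $m$ interior indices altogether, such that $e_\sigma(\Lambda_{\sigma,m})\lesssim1/m$.*

*(ii) If $\Lambda_0\supseteq\Gamma_\beta$ has at most $p$ knots in $I_\sigma=[1/\sigma,2/\sigma]$, and $2^J\ge8p\sigma$, then $e_\sigma(\Lambda_0)\gtrsim1/p$.*

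*(iii) The strip $\Gamma_K$ has at most $2(K+\beta)+1$ knots in $I_\sigma$.*

**Proof:** (i) Put $s=\sigma2^{-j}$. On the support of an interior $\tilde\psi_{j,k}$, Taylor's formula shows that $\phi_\sigma$ differs from a linear function by $\lesssim s^2e^{-s(k-\beta)}$. Hence

$$|(\phi_\sigma)_{j,k}|\lesssim2^{-j/2}s^2e^{-s(k-\beta)}.$$

For $t\ge0$, the interior indices of level $j$ with $k-\beta>t$ therefore contribute to $e_\sigma^2$ at most a constant times

$$(s^3+s^5)\,\frac{e^{-st}}{e^s-1}\lesssim s^2e^{-st}.$$

Retain the interior indices with $k-\beta\le t_j$, where $t_j=0$ if $sm\le1$ and $t_j=\frac14\sqrt{m/s}$ otherwise. Since $s$ runs through a geometric sequence, we obtain $\sum_jt_j\le m$ and $\sum_js^2e^{-st_j}\lesssim m^{-2}$.

(ii) Let $v$ be the part of the expansion of $\phi_\sigma$ that belongs to $\Lambda_0$. By (W2),

$$\sigma\, e_\sigma(\Lambda_0)^2\gtrsim\|\dot\phi_\sigma-\dot v\|^2.$$

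The interval $I_\sigma$ contains $2p$ disjoint open intervals of length $\asymp1/(p\sigma)$, each made up of at least two mesh cells. On at least $p$ of them, $\dot v$ is constant. On the other hand, $\dot\phi_\sigma$ increases by $\gtrsim\sigma^2h$ from each cell in $I_\sigma$ to the next. Thus

$$\|\dot\phi_\sigma-\dot v\|^2\gtrsim p\,\sigma^4(p\sigma)^{-3}=\sigma/p^2.$$

(iii) The interval $I_\sigma$ has distance at least $1/\sigma$ from $\{0,1\}$. So a wavelet of $\Gamma_K$ can meet it only if $2^j\le(K+\beta)\sigma$. All knots in $I_\sigma$ therefore lie on one dyadic grid of mesh size at least $1/(2(K+\beta)\sigma)$. q.e.d.

### 4.2 Eigenvalues for Weakly Observed Stiff Models

Let $A=-\Sigma$, where $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ and $4\le\sigma_i\le2^J$. Assume $C^TC\le\Sigma^2$. For $c\in\mathbb R^n$ put

$$\Phi c=\sum_{i=1}^nc_i\,\sigma_i^{-1/2}\phi_{\sigma_i}e_i.$$

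The form $\|C\Phi c\|^2$ is a scaled observability Gramian. Let $0<\gamma_1\le\dots\le\gamma_n$ be its eigenvalues, and put $\gamma_{n+1}=\infty$.

**Theorem 4.1** *For these models, the set $\Lambda^*\subseteq\Gamma_{m+\beta}$ that uses $\Lambda_{\sigma_i,m}$ for state $i$ satisfies*

$$\zeta_\nu(\Lambda^*)\gtrsim\min\{1,m^2\gamma_\nu\},\qquad\nu=1,\dots,n+1. \tag{16}$$

*Conversely, if $2^J\ge56\beta m\max_i\sigma_i$, then every $\Lambda_0$ with at most $m$ interior indices per state and level satisfies*

$$\zeta_\nu(\Lambda_0)\lesssim m^2\gamma_\nu,\qquad\nu=1,\dots,n. \tag{17}$$

**Proof:** By (15) we have $\omega_{i,j}\asymp4^j+\sigma_i^2$. Write a real function $x$ as $y+\Phi c$ with $y(0)=0$. Then

$$\|P(\dot x_i+\sigma_ix_i)\|^2=\|\dot y_i\|^2+\sigma_iy_i(1)^2+\sigma_i^2\|Py_i\|^2.$$

Since $\|y_i-Py_i\|\le h\|\dot y_i\|$ and $\sigma_ih\le1$, it follows that $\|\dot y\|^2+\|\Sigma y\|^2\lesssim a(x)$. Using $C^TC\le\Sigma^2$, we also get $\|C\Phi c\|^2\lesssim a(x)$. By (W2) and Proposition 4.1(i),

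$$q_{\Lambda^*}(x)\lesssim a(x)+m^{-2}|c|^2.$$

Require $c$ to be orthogonal to the first $\nu-1$ eigenvectors of the Gramian. This defines a subspace of codimension $\nu-1$ on which $|c|^2\lesssim a(x)/\gamma_\nu$. Now (3) gives (16).

For (17) we may add the boundary indices to $\Lambda_0$. On each level, the moduli of the interior coefficients of $\phi_\sigma$ form a nonincreasing geometric sequence. So no choice of $m$ interior indices removes more than the first $m$ do, and

$$q_{\Lambda_0}(\Phi c)\ge q_{\Gamma_{m+\beta}}(\Phi c)\gtrsim m^{-2}|c|^2.$$

The last step is Proposition 4.1(ii) and (iii) with $p=7\beta m$. Since $a(\Phi c)=\|C\Phi c\|^2$, we obtain (17) from (3) by letting $c$ range over the span of the first $\nu$ eigenvectors. q.e.d.

Hence, for these models on a sufficiently fine mesh, the best choice of $m$ interior wavelets per state lifts each small eigenvalue by a factor of order $m^2$, until it reaches order one. The constants do not depend on the stiffness or on $n$.

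### 4.3 Lower Bounds for Model-Independent Sets

The strip spends $K$ indices at each end of every level, whereas $\Lambda_{\sigma,m}$ has only $m$ interior indices altogether. This logarithmic overhead is necessary if the model is unknown.

**Theorem 4.2** *There is a constant $c_0$, depending only on the wavelet basis, with the following property. Let $n=1$, $0<\delta\le1$, $m\ge c_0\delta^{-1/2}$ and $2^J\ge32m$. Suppose that a set $\Gamma$ satisfies $\zeta_1(\Gamma)\ge\delta\,\zeta_1(\Lambda_0)$ for every scalar model and every $\Lambda_0$ with at most $m$ interior indices altogether. Then*

$$\#\Gamma\gtrsim\sqrt\delta\;m\log(2^J/m). \tag{18}$$

**Proof:** The set $\Gamma'=\Gamma\cup\Gamma_\beta$ has the same property. Let $\sigma$ be a power of 4 with $4\le\sigma\le2^J/(8m)$. Take $A=-\sigma$, and choose $0<C\le\sigma$ so small that $m^2\gamma_1\le1$. By (16), and by (3) with $x=\phi_\sigma$,

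$$\delta m^2\gamma_1\lesssim\zeta_1(\Gamma')\lesssim\gamma_1/e_\sigma(\Gamma')^2.$$

Let $p$ be the number of knots of $\Gamma'$ in $I_\sigma$, or $p=1$ if there are none. Either $p>m$, or Proposition 4.1(ii) applies. In both cases $p\gtrsim\sqrt\delta\,m$.

At most $4\beta+1$ of these knots come from $\Gamma_\beta$. If $c_0$ is large enough, the interior wavelets of $\Gamma$ therefore have $\gtrsim\sqrt\delta\,m$ knots in $I_\sigma$. There are $\gtrsim\log(2^J/m)$ admissible values of $\sigma$, and their intervals $I_\sigma$ are disjoint. Since a wavelet has at most $4\beta+1$ knots, (18) follows. q.e.d.

For $n=r=1$ and $\delta=1/3$, the bound (18) matches the size of the strip in Theorem 3.1 up to a constant factor. Finally, the dependence on $n$ in (8) cannot be removed.

**Proposition 4.2** *Let $n=2^J+3$ and $\beta\le K<(n-3)/4$. There is a set $\Lambda_0$ with at most $2\beta+2$ interior indices per state and level such that $\zeta_1(\Gamma_K)/\zeta_1(\Lambda_0)$ is arbitrarily small for suitable models.*

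**Proof:** Let $Z$ be the shift with $Ze_i=e_{i+1}$ for $i<n$ and $Ze_n=0$. For $0\le\eta\le1$ choose

$$A=\tfrac2h(Z-I)(Z+I)^{-1},\qquad C^TC=e_1e_1^T+e_ne_n^T+\eta I,$$

and denote the form (2) by $a_\eta$. It is positive definite for $\eta>0$.

The equation $P(\dot x-Ax)=0$ means $x((l+1)h)=Zx(lh)$. Hence the kernel of $a_0$ is spanned by the function $x^0$ with $x^0(lh)=e_{l+2}$. Each component of $x^0$ is zero or a hat function, and every hat function occurs.

Let $\Lambda_0$ be the set of nonzero coefficients of $x^0$. By (W1), it has at most $2\beta+2$ interior indices per state and level. The weights are bounded uniformly in $\eta$, and $q_{\Lambda_0}$ vanishes on the kernel of $a_0$. Therefore $q_{\Lambda_0}\le c\,a_0\le c\,a_\eta$ with $c$ independent of $\eta$, that is, $\zeta_1(\Lambda_0)\ge1/c$.

Since $2K<2^{J-1}$, the strip omits a wavelet of level $J-1$ in all states. The hat functions span $V_J$, so this wavelet occurs in some component of $x^0$. Its weight is bounded below by (15). Thus $\zeta_1(\Gamma_K)\le a_\eta(x^0)/q_{\Gamma_K}(x^0)\to0$ as $\eta\to0$. q.e.d.

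## 5 Conclusions

For linear time-invariant state estimation on a uniform mesh, the coarse set of the Schur complement method can be chosen from the number of states alone. A boundary strip of width $O((n+r^2)m)$ matches, within a factor of three, the $r$ smallest eigenvalues attainable with any $m$ wavelets per state and level. This provides a guideline of the kind sought in [2], with both ends of the interval included, and it requires no eigenvector computation.

The numerical constants in (8) have not been optimized. They are too large to account quantitatively for the very narrow sets that succeeded in [2]. We have shown that linear growth in $m$ and in $n$ is needed separately, but not that their product or the term $r^2$ is needed. Adaptively refined trial spaces and time-dependent coefficients lack the translation invariance used in the proof and are not covered.
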